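# A Net Feedback Gain of $K$ Is Attainable at High SNR in the $K$-User Butterfly Network with Generic Gains

Claude

*Autonomous unpublished manuscript*

**Abstract.** A butterfly network with $K$ source-destination pairs is studied. Each destination hears every source except its own. One single-antenna full-duplex relay serves all pairs and has a rate-limited broadcast feedback link to the sources. The channel is real Gaussian, its gains are constant and known to all nodes, and links of the same type have the same strength exponent. For almost all cross gains, the generalized degrees of freedom (GDoF) region is found exactly when the cross links are at least as strong as the source-relay and relay-destination links. For other exponents it is found to within a total gap that does not depend on $K$. In particular, with links of equal strength the network has $K/2$ degrees of freedom, and in an explicit regime each feedback bit adds $K$ bits to the high-SNR sum-capacity. For equal gains the GDoF region is found for all exponents. That region is also the capacity region of the linear deterministic model over $\mathbb F_q$ when the prime $q$ does not divide $K-1$.

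**Keywords.** Butterfly network, net feedback gain, real interference alignment, generalized degrees of freedom.

## I. Introduction

Ahlswede, Cai, Li and Yeung [1] used the butterfly network (BFN) to show that one coded bit can serve two destinations. In its wireless form, neither source reaches its own destination, each is overheard by the other destination, and a relay sits in between. Avestimehr and Ho [2] approximated the capacity of the symmetric Gaussian version with a half-duplex relay. Chaaban, Sezgin and Tuninetti [3] made the relay full-duplex and gave it a broadcast feedback link to the sources. They found the capacity region under the symmetric linear deterministic model [4], and observed a *net feedback gain*: in some regimes, one feedback bit adds two bits to the sum-capacity.

We ask whether this factor of two is the number of users. Suppose that $K$ pairs share the relay and that each destination hears all sources but its own. Is one feedback bit then worth $K$ bits?

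Index coding [5] suggests that it may be, since the sum of $K$ messages is useful to every receiver that can remove the other $K-1$. A wireless destination, however, overhears only a linear combination of the other messages, with coefficients set by the channel. For $K=2$ this does not matter, because the combination has one term. For $K\ge3$, the relay's sum matches all $K$ overheard combinations only if the gains satisfy exact algebraic relations. The main issue is therefore whether a $K$-fold gain exists for generic gains. We show that, at high SNR and with strong enough cross links, it does.

We know of no earlier result on this network for $K\ge3$. For two users, the GDoF of the symmetric interference relay channel without feedback is studied in [6], and the value of feedback in interference channels is weighed against its cost in [7], [8]. A feedback gain that grows with $K$ appears in [9], with multiple antennas and unlimited feedback. Fully connected networks with relays have $K/2$ degrees of freedom [10], but these are achieved over the direct links. A two-hop network has $K$ degrees of freedom with $K$ single-antenna relays, and only one with a single relay [11]. Overheard signals are exploited in [12] without channel knowledge at the sources, using a number of relay antennas that grows with $K$.

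### A. Contributions

The model has four exponents, $n_c,n_s,n_r,n_f$, for the cross, source-relay, relay-destination and feedback links. Our main result, Theorem 1, holds for almost all cross gains. It gives the exact GDoF region if $n_c\ge\max\{n_s,n_r\}$ or $n_c\ge2\min\{n_s,n_r+n_f\}$. For all exponents, it shows that the sum-GDoF is
$$K\min\{n_s,\;n_r+n_f,\;n_c/2\}$$
up to an additive term bounded independently of $K$. Thus one relay antenna, through which every message must pass, supports $K/2$ degrees of freedom when $n_c=n_s=n_r=1$.

The scheme has three ingredients.

- **Polynomial signaling.** Real interference alignment [13] turns the Gaussian network into a deterministic one, whose symbols are polynomials in the cross gains.
- **Compute-forward with substitution.** Each source sends its polynomial twice, the second time after a change of variables. The two overheard combinations then add up to the unweighted sum of the interfering messages. This matches the sum that the relay computes, in the sense of [14].
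- **Feedback with substitution.** A different change of variables lets the sources deliver the relay's sum themselves, so that one feedback symbol serves all $K$ destinations.

Adding the outputs of two complementary channel states is the idea of ergodic alignment [15], which needs fading. Re-encoding polynomial coefficients so that a constant channel looks like a different one is the idea of aligned network diagonalization [11], which is the closest earlier technique. Our step is to produce the complementary state at the same receiver by a degree-preserving ring automorphism. The two observations then lie in one space and can be added.

Theorem 2 treats equal gains, for all exponents. It extends the capacity theorem of [3] to $K$ users over $\mathbb F_q$ with $q\nmid K-1$, using the strategies of [3]. Comparing the two theorems shows which part of the feedback gain depends on exact symmetry.

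### B. Paper Organization

Section II gives the Gaussian model and the outer bounds, and Section III relates it to two deterministic networks. Section IV states the theorems and proves their converses. Section V describes the new strategies. Achievability is proved in Section VI for generic gains and in Section VII for equal gains. Section VIII evaluates the net gain, and Section IX is a summary.

### C. Notation

We write $X^N=(X_1,\dots,X_N)$ for a sequence in time and $(x)^+=\max\{x,0\}$. The indices $j$ and $k$ range over $\{1,\dots,K\}$, and index $0$ denotes the relay. A set used as a subscript denotes the corresponding tuple.

## II. The Gaussian $K$-User BFN: Channel Model and Outer Bounds

### A. Channel model

Let $K\ge2$ and $\mathbf n=(n_c,n_s,n_r,n_f)\in[0,\infty)^4$. In each channel use, the relay and destination $k$ receive
$$Y_0=\rho^{n_s}\sum_j a_jX_j+Z_0,\qquad Y_k=\rho^{n_c}\sum_{j\ne k}h_{kj}X_j+\rho^{n_r}g_kX_0+Z_k. \tag{1}$$
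The noises are i.i.d. standard Gaussian, and every input has average power at most one. The gains $a_j,g_k,h_{kj}$ are nonzero real constants, independent of $\rho$ and known to all nodes. We speak of *equal gains* when all of them equal $1$.

At time $i$ the relay also broadcasts to the sources a noiseless symbol $F_i$ from an alphabet of size at most $\rho^{n_f}$. The pair $(X_{0,i},F_i)$ is a function of $Y_0^{i-1}$. Source $j$ has an independent uniform message $M_j$ of rate $R_j$, and $X_{j,i}$ is a function of $(M_j,F^{i-1})$. Destination $k$ decodes $M_k$ from $Y_k^N$. Achievable rates are defined by vanishing error probability.

The GDoF region $\mathcal D$ is the closure of the set of $d\in[0,\infty)^K$ for which there are achievable rate tuples $R(\rho)$ with $\liminf_{\rho\to\infty}R_k(\rho)/\log\rho\ge d_k$ for all $k$. The largest sum in $\mathcal D$ is $d_\Sigma$. We put
$$\Delta_r=(n_r-n_c)^+,\qquad \Delta_s=(n_s-n_c)^+.$$

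### B. Upper bounds

For disjoint sets of users $A$ and $B$, let $H_{AB}=(h_{kj})_{k\in A,\,j\in B}$. An empty matrix has rank zero.

**Lemma 1.** *For all gains, every $d\in\mathcal D$ satisfies*
$$d_k\le\min\{n_s,\;n_r+n_f\} \tag{2}$$
*and, for all disjoint $A,B$,*
$$\sum_{k\in A\cup B}d_k\le\big(|A|+|B|-\operatorname{rank}H_{AB}\big)n_c+\Delta_r\mathbf 1_{A\ne\emptyset}+\Delta_s\mathbf 1_{B\ne\emptyset}. \tag{3}$$

The proof is in Appendix A. Bound (2) says that each message must enter the relay and leave it. For (3), let the destinations in $A$ cooperate. After decoding their own messages, they can solve for part of what the sources in $B$ sent, and a genie supplies the rest. This is a multi-user form of the cooperation bounds in [3], [16]. Related arguments for groups of users appear in [17], [18].

## III. Two Deterministic Butterfly Networks

Let $\mathbf n$ have integer entries and let $q$ be a prime. Signal levels are numbered downwards, with level $1$ at the top of the source signals. In each channel use, source $j$ sends symbols $x_{j,\ell}$ for $1\le\ell\le\max\{n_c,n_s\}$. The relay sends $x_{0,\ell}$ for $n_c-n_r<\ell\le n_c$. All other $x$'s are zero. The outputs are
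$$y_{0,\ell}=\sum_jx_{j,\ell}\quad(1\le\ell\le n_s),\qquad y_{k,\ell}=\sum_{j\ne k}t_{kj}x_{j,\ell}+x_{0,\ell}\quad(-\Delta_r<\ell\le n_c). \tag{4}$$
The feedback link carries $n_f$ symbols per use, and causality is as in Section II. We use two versions of (4).

- In the **linear deterministic BFN**, symbols lie in $\mathbb F_q$ and $t_{kj}=1$. Rates are measured in symbols per use. For $K=q=2$ this is the model of [3]. Lemma 1 holds for its rates, with $H_{AB}$ the all-one matrix (see Appendix A).
- In the **polynomial BFN**, the $K(K-1)$ coefficients $t_{kj}$ are indeterminates, and (4) is computed in the ring $\mathbb F_q[t]$. Message, input and feedback symbols lie in the space $\mathcal P_L$ of polynomials of total degree at most $L$.

A tuple $R$ of nonnegative integers is *supported* if, for every $N$, some zero-error code delivers $NR_k$ symbols from each source $k$ to its destination in $N+2$ channel uses.

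For real exponents $\mathbf n$ and $\delta>0$, define the integer parameters
$$\mathbf n^\delta=\big(\lfloor n_c/\delta\rfloor,\ \lfloor n_s/\delta\rfloor,\ (\lfloor n_r/\delta\rfloor-1)^+,\ \lfloor n_f/\delta\rfloor\big).$$

**Lemma 2.** *(a) Fix nonzero $a_j,g_k$. For almost all $(h_{kj})$, the following holds for all $\mathbf n$ and $\delta$. If the polynomial BFN with parameters $\mathbf n^\delta$ supports $R$ for every $L$ and all large primes $q$, then $\delta R\in\mathcal D$.*

*(b) For equal gains, if the linear deterministic BFN with parameters $\mathbf n^\delta$ supports $R$ for all large primes $q$, then $\delta R\in\mathcal D$.*

This is a layered form of real interference alignment [13]. The proof is in Appendix B.

## IV. The GDoF Regions and Their Converses

### A. Generic gains

Let $\mathcal G(\mathbf n)$ be the region
$$0\le d_k\le\min\{n_s,n_r+n_f\},\qquad d_j+d_k\le n_c\quad(j\ne k). \tag{5}$$

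**Theorem 1.** *Fix $K\ge2$ and nonzero $a_j,g_k$. For Lebesgue-almost all $(h_{kj})$, the following hold for all $\mathbf n$.*

*(a) $\mathcal G(\mathbf n)\subseteq\mathcal D$.*

*(b) $\mathcal D=\mathcal G(\mathbf n)$ if $n_c\ge\max\{n_s,n_r\}$ or $n_c\ge2\min\{n_s,n_r+n_f\}$.*

*(c) Every $d\in\mathcal D$ can be moved into $\mathcal G(\mathbf n)$ by lowering its entries by at most $\frac32(\Delta_r+\Delta_s)$ in total. Hence*
$$K\mu\le d_\Sigma\le K\mu+\tfrac32(\Delta_r+\Delta_s),\qquad \mu=\min\{n_s,\,n_r+n_f,\,n_c/2\}. \tag{6}$$

Part (a) is proved in Section VI. We deduce the other two parts here.

*Proof of (b) and (c).* Put $\Delta=\Delta_r+\Delta_s$. For almost all gains, every square matrix $H_{AB}$ with $A\cap B=\emptyset$ is invertible. Then (3) gives
$$\sum_{k\in S}(d_k-n_c/2)\le\Delta\qquad\text{whenever }|S|\text{ is even}. \tag{7}$$
If $n_c\ge\max\{n_s,n_r\}$, then $\Delta=0$, so (2) and (7) imply (5). If $n_c\ge2\min\{n_s,n_r+n_f\}$, then (2) alone implies (5). This proves (b).

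For (c), order the users so that $d_1\ge\dots\ge d_K$, and let $m$ be the number of entries above $n_c/2$.

- If $m=0$, then $d\in\mathcal G(\mathbf n)$.
- If $m=1$, replace $d_1$ by $\min\{d_1,n_c-d_2\}$. By (7), this costs at most $\Delta$.
- If $m\ge2$, lower the first $m$ entries to $n_c/2$. For even $m$, this costs at most $\Delta$. For odd $m$, the first $m-1$ entries cost at most $\Delta$, and the last costs $d_m-n_c/2\le d_2-n_c/2\le\Delta/2$.

In each case the new tuple satisfies (5). Finally, averaging the pairwise constraints shows that the largest sum in $\mathcal G(\mathbf n)$ is $K\mu$. ∎

Some gap in (c) is necessary. If $n_c=0$, then $\mathcal G(\mathbf n)=\{0\}$, whereas decode-forward gives $\min\{n_s,n_r\}$ to one user.

### B. Equal gains

Put $\theta=\min\{\Delta_r,\ \Delta_s,\ \Delta_r+\Delta_s-n_c\}$, and let $\mathcal E(\mathbf n)$ be the region
$$0\le d_k\le\min\{n_s,\,n_r+n_f,\,n_c+\Delta_r\},\qquad \sum_{k\in S}d_k\le|S|n_c+\theta\quad(|S|\ge2). \tag{8}$$

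**Theorem 2.** *Let $K\ge2$. For equal gains, $\mathcal D=\mathcal E(\mathbf n)$ for all $\mathbf n$. For integer $\mathbf n$ and a prime $q\nmid K-1$, the capacity region of the linear deterministic BFN is also $\mathcal E(\mathbf n)$.*

The converse follows from (2) and from (3) with $(A,B)$ equal to $(\{k\},\emptyset)$, $(S,\emptyset)$, $(\emptyset,S)$ and $(\{k\},S\setminus\{k\})$, where $k\in S$. The rank is one in the last case and zero in the others. Achievability is proved in Section VII. For $K=2$, (8) describes the region found in [3].

## V. Achievable Strategies

We work in the polynomial BFN. Suppose that each source $j$ sends a message symbol $u_j\in\mathcal P_L$ on a level heard by both the relay and the destinations. The relay and destination $k$ obtain, respectively,
$$w=\sum_ju_j,\qquad y_k=\sum_{j\ne k}t_{kj}u_j. \tag{9}$$

Forwarding $w$ is not enough. For $K=3$, destination 1 would have $u_1+u_2+u_3$ and $t_{12}u_2+t_{13}u_3$, and no combination of these over $\mathbb F_q(t)$ isolates $u_1$. Each strategy below completes the delivery of all $K$ symbols with one more level.

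### A. Compute-forward with substitution

Let $\sigma$ be the $\mathbb F_q$-algebra automorphism of $\mathbb F_q[t]$ defined by
$$\sigma(t_{kj})=1-t_{kj}\qquad\text{for all }k\ne j.$$
It is its own inverse, and it maps $\mathcal P_L$ onto $\mathcal P_L$.

On a level that the relay can reach, source $j$ sends $\sigma(u_j)$ and the relay sends $-\sigma(w)$. Destination $k$ receives
$$y_k'=\sum_{j\ne k}t_{kj}\,\sigma(u_j)-\sigma(w).$$
Applying $\sigma$ to this signal restores the messages and changes the channel coefficients. Hence
$$y_k+\sigma(y_k')=\sum_{j\ne k}t_{kj}u_j+\sum_{j\ne k}(1-t_{kj})u_j-w=-u_k. \tag{10}$$
Every destination thus recovers its own symbol.

In the Gaussian network, $\sigma$ acts on the decoded coefficients of a polynomial. It is not a linear operation on the real signal.

### B. Feedback with substitution

Now suppose that the relay cannot reach the second level, but has fed $w$ back to the sources. Assume $q>K$, and put $T_k=\sum_{j\ne k}t_{kj}$. Define two $\mathbb F_q$-algebra homomorphisms by
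$$\varphi(t_{kj})=t_{kj}+T_k,\qquad \psi(t_{kj})=t_{kj}-T_k/K.$$
Then $\varphi(T_k)=KT_k$ and $\psi(T_k)=T_k/K$. It follows that $\varphi$ and $\psi$ are inverse automorphisms. Both preserve $\mathcal P_L$.

Source $j$ sends $\varphi(u_j+w)$. Destination $k$ receives $y_k'=\sum_{j\ne k}t_{kj}\varphi(u_j+w)$ and computes
$$\begin{aligned}\psi(y_k')-y_k&=\sum_{j\ne k}\Big(t_{kj}-\frac{T_k}{K}\Big)(u_j+w)-y_k\\&=-\frac{T_k}{K}(w-u_k)+\frac{T_k}{K}\,w=\frac{T_k}{K}\,u_k.\end{aligned} \tag{11}$$
The ring $\mathbb F_q[t]$ has no zero divisors and $T_k\ne0$, so (11) determines $u_k$. One feedback symbol has delivered $K$ message symbols.

## VI. Achievability for Generic Gains

**Lemma 3.** *For integer $\mathbf n$, any $L$ and any prime $q>K$, the polynomial BFN supports every integer point of $\mathcal G(\mathbf n)$.*

Let $R_1\ge\dots\ge R_K$ be such a point. Put $D=R_2$ and $E=R_1-R_2$. Then
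$$D+E\le\min\{n_s,n_r+n_f\},\qquad 2D+E\le n_c. \tag{12}$$
It suffices to support $(D+E,D,\dots,D)$.

*1) Encoding.* We use streams $\ell=1,\dots,D+E$. The first $D$ are *common* and carry one new symbol from every source at each time $i=1,\dots,N$. The other $E$ are *exclusive* and carry one new symbol from source 1 only.

Stream $\ell$ sends its new symbols on the *uplink level* $\ell$ at time $i$. It completes their delivery on the *downlink level* $n_c+1-\ell$ at time $i+2$. By (12), the $2D$ levels of the common streams are distinct, and all levels of the exclusive streams lie in $\{D+1,\dots,n_c-D\}$. So the only possible overlap is between an exclusive uplink level and an exclusive downlink level.

*2) Relay processing.* The relay hears every uplink level, since $D+E\le n_s$. It obtains the sum $w$ of each common stream. On an exclusive uplink level it receives the new symbol $v$, possibly added to an older symbol that source 2 is forwarding. The relay has itself fed back that older symbol, so it can subtract it.

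If $\ell\le n_r$, the relay can reach the downlink level of stream $\ell$. At time $i+2$ it sends $-\sigma(w)$ there for a common stream, and $v$ for an exclusive stream. If $\ell>n_r$, it feeds back $w$ or $v$ at time $i+1$. By (12), at most $n_f$ streams need feedback.

*3) Processing at the sources.* On the downlink level of a common stream, source $j$ sends $\sigma(u_j)$ if $\ell\le n_r$, and $\varphi(u_j+w)$ otherwise. On the downlink level of an exclusive stream with $\ell>n_r$, source 2 sends $v$.

*4) Decoding at the destinations.* Every destination decodes its common symbols by (10) or (11). Destination 1 does not hear source 1, so on an exclusive downlink level it receives exactly $v$ or $t_{12}v$. Either determines $v$. The other destinations ignore these levels. This proves Lemma 3. ∎

*5) Achievable region.* Now let $\mathbf n$ be real and $d\in\mathcal G(\mathbf n)$. Each upper constraint in (5) has the form $\sum_{k\in S}d_k\le b(\mathbf n)$, where $b$ is nonnegative, Lipschitz and positively homogeneous. The entries of $\mathbf n^\delta$ and $\mathbf n/\delta$ differ by at most 2. So there is a constant $C$, independent of $\delta$, such that $b(\mathbf n^\delta)\ge b(\mathbf n)/\delta-C$ for every constraint.

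Set $R_k=\lfloor d_k/\delta-C\rfloor^+$. A constraint holds trivially if all its $R_k$ vanish. Otherwise,
$$\sum_{k\in S}R_k\le b(\mathbf n)/\delta-C\le b(\mathbf n^\delta).$$
Thus $R\in\mathcal G(\mathbf n^\delta)$, and Lemmas 2(a) and 3 give $\delta R\in\mathcal D$. Letting $\delta\to0$ proves Theorem 1(a). ∎

## VII. Achievability for Equal Gains

With equal gains no substitution is needed. We use the compute-forward (CF), cooperative neutralization (CN) and decode-forward (DF) strategies of [3], including their overlap of CN and DF signals. Feedback extends the set of levels that the relay can reach, so a single scheme covers all regimes.

**Lemma 4.** *For integer $\mathbf n$ and a prime $q\nmid K-1$, the linear deterministic BFN supports every integer point of $\mathcal E(\mathbf n)$.*

Let $R_1\ge\dots\ge R_K$ be such a point. Put $D=\min\{R_2,n_c\}$ and $E=\sum_k(R_k-D)^+$. We claim that
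$$D+E\le\min\{n_s,\,n_r+n_f,\,n_c+\Delta_r\},\qquad 2D+E\le n_c+\Delta_r+\Delta_s. \tag{13}$$
If $R_2\le n_c$, the left sides are $R_1$ and $R_1+R_2$, so (13) follows from (8). Otherwise, apply (8) to $S=\{k:R_k>n_c\}$ to get $0<E\le\theta$. Then $\Delta_r,\Delta_s>0$ and $D+E\le\min\{n_r,n_s\}$, and (13) follows again.

*1) Encoding.* We use $D_n=\min\{D,\Delta_s\}$ CN streams and $D_c=D-D_n$ CF streams, each carrying a symbol $u_j$ from every source. We also use $E$ DF streams, each carrying one symbol $v$. Of these, $(R_k-D)^+$ belong to source $k$. At times $i=1,\dots,N$, new symbols are sent on the following uplink levels:

- CF streams on $1,\dots,D_c$;
- DF streams on $D_c+1,\dots,D_c+E$;
- CN streams on $n_s-D_n+1,\dots,n_s$, which no destination hears.

Since $D+E\le n_s$, these levels are distinct and the relay hears them all.

The downlink levels are the lowest $D+E$ destination levels outside $\{1,\dots,D_c\}$. There are enough of them if $D+E+D_c\le n_c+\Delta_r$. This follows from the first inequality of (13) when $D_c=0$, and from the second when $D_c=D-\Delta_s$. The CN streams take the levels $n_c-D_n+1,\dots,n_c$, which are available because $D\le n_c$. Each source repeats its CN symbol of time $i$ on the stream's downlink level at time $i+2$.

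*2) Relay processing.* The relay can *inject* any symbol $b$ that it knows after time $i$, that is, add $b$ to a downlink level of all destinations at time $i+2$. If it can reach that level, it sends $b$ directly. Otherwise it feeds $b$ back at time $i+1$, and every source adds $b/(K-1)$ to that level.

If $n_r\ge n_c$, every downlink level can be reached. If $n_r<n_c$, the downlink levels are the bottom $D+E$ destination levels, and $(D+E-n_r)^+\le n_f$ of them need feedback.

With $w=\sum_ju_j$, the relay injects $w$ for a CF stream, $-w$ for a CN stream and $v$ for a DF stream. To see that it knows these symbols, use induction on time. The repeated CN symbols add up to an earlier $w$, and the injected symbols are its own. After subtracting both, the relay reads the new sums and DF symbols from the uplink levels.

*3) Decoding at the destinations.* Decoding runs backwards from time $N+2$. The only unwanted terms on the downlink levels at time $i$ are the new DF symbols of time $i$. These are absent for $i>N$, and otherwise every destination has already decoded them from time $i+2$.

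After removing them, destination $k$ reads $v$ on each DF level, $-u_k$ on each CN level and $w$ on each CF level. It received $w-u_k$ on the CF uplink level, so it also recovers the CF symbol $u_k$. User $k$ gets $D+(R_k-D)^+\ge R_k$ streams. This proves Lemma 4. ∎

*4) Achievable region.* By interleaving levels, $m$ uses of the linear deterministic BFN with parameters $\mathbf n$ simulate one use with parameters $m\mathbf n$. Hence all rational points of $\mathcal E(\mathbf n)$ are achievable, and so is their closure. For the Gaussian network, the rounding argument of Section VI applies to (8) as well, and Lemma 2(b) gives $\mathcal E(\mathbf n)\subseteq\mathcal D$. This proves Theorem 2. ∎

The condition on $q$ cannot be dropped. For $\mathbf n=(1,2,0,1)$, the region (8) contains $(1,\dots,1)$. But if $q\mid K-1$, the $K$ destination outputs add up to zero, so the sum-rate is at most $K-1$.

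## VIII. Net Feedback Gain

For $n_f>0$, the high-SNR counterpart of the net gain of [3] is
$$\eta=\frac{d_\Sigma(n_f)-d_\Sigma(0)}{n_f}.$$

For equal gains, symmetry and convexity show that the best sum in (8) is attained at a symmetric point. Only $|S|=2$ and $|S|=K$ matter there, and
$$d_\Sigma=\min\{Kn_s,\ K(n_r+n_f),\ Kn_c+K\theta/2,\ Kn_c+\theta\}. \tag{14}$$

**Corollary 1.** *If $n_f>0$ and $n_r+n_f\le\min\{n_s,n_c/2\}$, then $\eta=K$, both for almost all gains and for equal gains.*

*Proof.* Use Theorem 1(b) in the first case, and (14) with $\theta\ge-n_c$ in the second. Both give $d_\Sigma(n_f)=K(n_r+n_f)$ and $d_\Sigma(0)=Kn_r$. ∎

Beyond this regime the two cases can differ. By (6) and (14),
$$\lim_{K\to\infty}\frac{d_\Sigma}{K}=\begin{cases}\min\{n_s,\ n_r+n_f,\ n_c/2\}&\text{for almost all gains},\\[2pt]\min\{n_s,\ n_r+n_f,\ n_c,\ (n_c+\Delta_r+\Delta_s)/2\}&\text{for equal gains}.\end{cases}$$
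For almost all gains, once $n_r+n_f$ reaches $n_c/2$, all further feedback adds at most $\frac32(\Delta_r+\Delta_s)$ to $d_\Sigma$, however many users there are. The two numerical examples of feedback gain in [3] illustrate the difference.

| $(n_c,n_s,n_r)$ | Gains | $d_\Sigma$ for $n_f=0$ | $d_\Sigma$ for $n_f=1$ |
|---|---|---|---|
| $(6,3,1)$ | equal, or almost all | $K$ | $2K$ |
| $(2,3,1)$ | equal | $K$ | $3K/2$ |
| $(2,3,1)$ | almost all | $K$ | between $K$ and $K+3/2$ |

In the first example the gain grows linearly in $K$ for generic channels. In the second it grows linearly for equal gains, but stays bounded for generic ones.

## IX. Summary

The net gain of two in the two-user BFN becomes a net gain of $K$ with $K$ users. At high SNR this holds for almost all constant gains whenever $n_r+n_f\le\min\{n_s,n_c/2\}$. The reason is that a change of variables lets two uses of a generic channel produce the same sum that the relay computes. We obtained the exact GDoF region for almost all gains in the regimes of Theorem 1(b), and for equal gains in all regimes.

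In the remaining generic regimes, the region is determined only up to a total gap independent of $K$. The deterministic case $q\mid K-1$ is not settled here, and the Gaussian results make no claim about rates at a fixed SNR.

## Appendix A: Proof of Lemma 1

Let $M$ denote all messages and $M_{-k}$ all messages but $M_k$. We omit the $o(N)$ terms from Fano's inequality. Constants in $O(\cdot)$ depend only on $K$ and the gains. Every input at time $i$ is a function of $(M,Y_0^{i-1})$, so the destination noises are independent of $(M,Y_0^N)$.

**Proof of (2).** Given $(M_{-k},Y_0^N)$, the output $Y_k^N$ is a known sequence plus independent noise. Therefore
$$NR_k\le I(M_k;Y_0^N\mid M_{-k})=\sum_i\big[h(Y_{0,i}\mid Y_0^{i-1},M_{-k})-h(Z_{0,i})\big]\le\tfrac N2\log(1+a_k^2\rho^{2n_s}).$$
Next, $(M_{-k},F^N)$ determines $X_j^N$ for all $j\ne k$. Hence
$$\begin{aligned}NR_k&\le I(M_k;F^N,Y_k^N\mid M_{-k})\\&\le H(F^N)+h(Y_k^N\mid F^N,M_{-k})-h(Y_k^N\mid F^N,M,Y_0^N)\\&\le Nn_f\log\rho+\tfrac N2\log(1+g_k^2\rho^{2n_r}).\end{aligned}$$

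**Proof of (3).** Choose $B'\subseteq B$ of size $|B|-\operatorname{rank}H_{AB}$ such that the columns of $H_{AB}$ indexed by $B\setminus B'$ are linearly independent. For $j\in B'$, define the genie signal $G_j=\rho^{n_c}X_j+Z_j'$, with fresh standard Gaussian noise. Put
$$U=(Y_A,G_{B'}),\qquad V=(Y_0,Y_B),$$
and let $M'$ denote the messages outside $A\cup B$. Fano's inequality gives
$$\begin{aligned}N\sum_{k\in A\cup B}R_k&\le I(M_A;U^N\mid M')+I(M_B;U^N,V^N\mid M_A,M')\\&=h(U^N\mid M')+h(V^N\mid U^N,M_A,M')-h(U^N,V^N\mid M).\end{aligned} \tag{15}$$

For the first term, if $A\ne\emptyset$, fix $k_0\in A$ and replace every other $Y_k$ in $U$ by $Y_k-(g_k/g_{k_0})Y_{k_0}$. This map has determinant one and removes the relay's signal from those components. Now $Y_{k_0}$ has average power $O(\rho^{2(n_c+\Delta_r)})$, and every other component has average power $O(\rho^{2n_c})$. By the Gaussian entropy bound,
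$$h(U^N\mid M')\le N\big[(|A|+|B'|)n_c+\Delta_r\mathbf 1_{A\ne\emptyset}\big]\log\rho+O(N).$$

The second term is at most $\sum_ih(V_i\mid Y_0^{i-1},U_i,M_A,M')$. The conditioning determines $X_{0,i}$ and all $X_{j,i}$ with $j\notin B$, so their contributions can be removed from $U_i$ and $V_i$. By the choice of $B'$, the matrix that maps $\rho^{n_c}X_{B,i}$ to $U_i$ has full column rank. A left inverse yields $\rho^{n_c}X_{j,i}+\tilde Z_{j,i}$ for each $j\in B$, where $\tilde Z_{j,i}$ has variance $O(1)$.

Subtract the corresponding linear combinations from $V_i$. This leaves variance $O(1)$ in each component of $Y_{B,i}$. In $Y_{0,i}$ it leaves
$$Z_{0,i}-\rho^{n_s-n_c}\sum_{j\in B}a_j\tilde Z_{j,i}.$$
So the second term is at most $N\Delta_s\mathbf 1_{B\ne\emptyset}\log\rho+O(N)$.

Since $V$ contains $Y_0$, the chain rule over time shows that $h(U^N,V^N\mid M)$ is the entropy of the noises in $U^N$ and $V^N$. It is therefore $O(N)$. Dividing (15) by $N\log\rho$ and taking limits proves (3).

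**The linear deterministic BFN.** Delete the noises, use Shannon entropy in $q$-ary units, and let $G_j$ be the top $n_c$ levels of source $j$. The two single-user arguments give $n_s$ and $n_r+n_f$. In (15), the first term has the same bound, with $\log\rho$ replaced by $1$ and no error term, and the third term is zero. For the second term, the left inverse recovers the top $n_c$ levels of every source in $B$. These determine $Y_{B,i}$ and all but the lowest $\Delta_s$ levels of $Y_{0,i}$. If $B=\emptyset$, those levels are known as well. ∎

## Appendix B: Proof of Lemma 2

**Diophantine bound.** Put $\tau_{kj}=h_{kj}/(g_ka_j)$. Let $\nu_L=\dim\mathcal P_L=\binom{L+K(K-1)}{L}$ and $\nu=\nu_{L+1}$. Note that $\nu_L/\nu\to1$ as $L\to\infty$.

We use the following case of [19, Theorem A]. Suppose that real analytic functions $f_1,\dots,f_{\nu-1}$ on a domain are, together with $1$, linearly independent over $\mathbb R$. Then for almost every $\tau$ and every $\varepsilon>0$, only finitely many $c\in\mathbb Z^{\nu-1}$ bring $\sum_ic_if_i(\tau)$ within $\|c\|_\infty^{-(\nu-1)-\varepsilon}$ of an integer.

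Apply this to the nonconstant monomials of degree at most $L+1$, for each $L$. Exclude also the null set of zeros of nonzero integer polynomials. Then for almost every $\tau$, every $L$ and every $\varepsilon>0$, there is $\kappa>0$ with
$$|P(\tau)|\ge\kappa\|P\|^{-(\nu-1)-\varepsilon} \tag{16}$$
for all nonzero $P\in\mathbb Z[t]$ of degree at most $L+1$. Here $\|P\|$ is the largest absolute value of a coefficient. For fixed $a_j,g_k$, this covers almost all $(h_{kj})$.

In part (b), all symbols are constants and $t_{kj}=\tau_{kj}=1$. There we take $\nu=\nu_L=1$, and (16) holds trivially for nonzero integers. The rest of the proof is the same for both parts.

**Modulation.** Write $\mathbf n^\delta=(m_c,m_s,m_r,m_f)$, and fix $N$, $L$ and $\varepsilon$. Below, constants do not depend on $\rho$. Put $\beta=\rho^\delta$. For large $\rho$, Bertrand's postulate gives a prime $q$ with
$$\tfrac12\beta^{1/(\nu+3\varepsilon)}\le q\le\beta^{1/(\nu+3\varepsilon)}.$$
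Set $\gamma=\beta q^{-1-\varepsilon}$. Lift each symbol $x$ to an integer polynomial with coefficients in $\{0,\dots,q-1\}$, and write $x(\tau)$ for its value. The nodes send
$$X_j=\frac{\gamma}{a_j}\sum_{\ell=1}^{\max\{m_c,m_s\}}\beta^{-\ell}x_{j,\ell}(\tau),\qquad X_0=\rho^{n_c-n_r}\gamma\sum_{\ell=m_c-m_r+1}^{m_c}\beta^{-\ell}x_{0,\ell}(\tau).$$

We have $|X_j|=O(\gamma q/\beta)=O(q^{-\varepsilon})$. If $m_r=0$, then $X_0=0$. Otherwise $m_r\delta\le n_r-\delta$ and $m_c\delta\ge n_c-\delta$, so $\rho^{n_c-n_r}\beta^{m_r-m_c}\le1$ and $|X_0|=O(q^{-\varepsilon})$. The power constraints therefore hold for large $\rho$, whichever symbols are sent. The feedback constraint holds because $q^{\nu_Lm_f}\le\beta^{m_f}\le\rho^{n_f}$.

**Demodulation.** By (1),
$$Y_0=\rho^{n_s}\gamma\sum_\ell\beta^{-\ell}P_{0,\ell}(\tau)+Z_0,\qquad \frac{Y_k}{g_k}=\rho^{n_c}\gamma\sum_\ell\beta^{-\ell}P_{k,\ell}(\tau)+\frac{Z_k}{g_k},$$
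where $P_{0,\ell}$ and $P_{k,\ell}$ are the expressions in (4), computed over $\mathbb Z[t]$ for all levels $\ell$. They have degree at most $L+1$ and coefficients in $[0,Kq]$.

Destination $k$ decodes the levels $\ell\le m_c$ from the top down. At level $\ell$, it subtracts the higher levels and divides by $\rho^{n_c}\beta^{-\ell}\ge1$. What remains is $\gamma P_{k,\ell}(\tau)$, plus $O(q^{-\varepsilon})$ from the lower levels, plus noise of bounded variance. By (16), the values of distinct candidate polynomials are at distance at least
$$\gamma\kappa(Kq)^{-(\nu-1)-\varepsilon}\ge\kappa'q^{\varepsilon}$$
for a constant $\kappa'>0$. Nearest-point decoding thus fails with probability tending to zero as $\rho\to\infty$. The relay decodes its levels $\ell\le m_s$ in the same way, among polynomials of degree at most $L$. Reducing modulo $q$ gives the outputs (4).

**Rates.** Run the zero-error code over $N+2$ channel uses. The number of decoding steps does not depend on $\rho$, so the probability that any of them fails is $o(1)$.

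Repeating the block independently gives a memoryless interference channel from the block messages $M_k$ to their estimates $\hat M_k$. Independent random outer codes achieve $I(M_k;\hat M_k)$ per block for all users simultaneously. By Fano's inequality, user $k$ then has rate at least
$$\frac{(1-o(1))\,NR_k\,\nu_L\log q-1}{N+2}.$$
Since $\log q/\log\rho\to\delta/(\nu+3\varepsilon)$, it follows that
$$\frac{N}{N+2}\cdot\frac{\nu_L}{\nu+3\varepsilon}\cdot\delta R\in\mathcal D.$$
Letting $N,L\to\infty$ and $\varepsilon\to0$ proves the lemma. ∎
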